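# Equations of States in Statistical Learning for Heavy-Tailed True Distributions: The Exact Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equations of states estimate the generalization loss by the training loss and the functional variance. Their rigorous proofs assume six or more moments of the log density ratio, although the constants in the regular case involve only two. In this paper, we determine how many moments are needed. For analytic learning machines with relatively finite variance, regular or singular, the answer is $5/2$. If $s$ moments exist, $2\le s<3$, then the remainder is $o(n^{3/2-s})$, and this rate cannot be improved in any normal location model whose set of means is not convex. For regular machines that are only smooth, the answer is $3$. We also prove that two moments suffice if the functional variance is truncated, and that the exact number for cross validation in identifiable regular machines is $3/2$.

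## 1 Introduction

A learning machine seldom contains the distribution of its samples. A common discrepancy lies in the tail: the machine assumes normal noise, whereas the information source sometimes produces a large outlier. An estimator of the generalization loss should remain valid in such a situation.

Watanabe [1] derived the equations of states for a nonparametrizable and regular case. They say that the widely applicable information criterion (WAIC) has bias $o(1/n)$. Combining this with the singular case [2], he concluded that they can be used whatever the true distribution is. The argument in [1] passes from orders in probability to expectations, and leaves the required integrability implicit.

The rigorous versions assume that the log density ratio is an $L^s(q)$-valued analytic function, with $s\ge6$ in [2, 3] and $s\ge8$ in [5]. The conditions of [5] are still used in recent work [6]. Weakening the assumption was left as a future problem in [2]. On the other hand, the constant $\mathrm{tr}(IJ^{-1})$ in [1] is finite as soon as the score has two moments.

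In this paper, we close this gap by upper bounds and matching examples. A bias $o(1/n)$ requires the following numbers of moments.

| Criterion | Learning machine | Moments |
|---|---|---|
| WAIC | smooth and regular | exactly $3$ |
| WAIC | analytic with relatively finite variance | exactly $5/2$ |
| WAIC | smooth, regular, and identifiable | exactly $5/2$ |
| truncated WAIC | all of the above | $2$ suffice |
| cross validation | smooth, regular, and identifiable | exactly $3/2$ |

The number $5/2$ arises as follows. An outlier of size $n$ can bring the *a posteriori* distribution to a point where two distant parameters compete. If both keep substantial weight, the functional variance is of order $n^2$. The fluctuation of the other samples destroys this balance except with probability $n^{-1/2}$. If a sample is such an outlier with probability $n^{-s}$, then the average functional variance gains $n\cdot n^{-s}\cdot n^2\cdot n^{-1/2}=n^{5/2-s}$.

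Several earlier ideas are related to ours. Vehtari, Gelman, and Gabry [7] observed that WAIC is unreliable when one term of the functional variance is large, and that cross validation is more robust. Competing optimal distributions were studied by Nagayasu and Watanabe [8]. We vary the weight of one sample as in [4, 5, 6]. Lemma 3 is an analogue of the rounding of phase transitions by a random field [9], and it starts from the replace-one-sample form of the Gibbs generalization gap (compare [10]). Ideals generated by a model, which appear in Lemma 1, are a familiar tool in singular learning theory [3, 11].

Section 2 gives the background and Section 3 the main results. Section 4 prepares four lemmas, which are proved in the Appendix. Section 5 proves the theorems. Sections 6 and 7 contain the discussion and the conclusion.

## 2 Background

### 2.1 Bayes learning

Let $X_1,\dots,X_n$ be independent samples from $q$. Let $p(x|w)$ be a learning machine on a compact set $W\subset\mathbf R^d$, let $\varphi$ be an *a priori* distribution, and fix $0<\beta<\infty$. Let $w_0$ be an optimal parameter, and put
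$$f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=E_X[f(X,w)]\ge0 .$$
The average and the variance by the *a posteriori* distribution, which is proportional to $\exp(-\beta\sum_if(X_i,w))\varphi(dw)$, are denoted by $E_w$ and $V_w$. The Bayes and Gibbs losses are
$$B_g=-E_X\log E_w[e^{-f(X,w)}],\qquad B_t=-\frac1n\sum_j\log E_w[e^{-f(X_j,w)}],$$
$$G_g=E_w[K(w)],\qquad G_t=\frac1n\sum_jE_w[f(X_j,w)].$$
We have subtracted the loss of $p(x|w_0)$, whose average cancels in every equation below whenever it is finite.

The functional variance and its truncation are
$$V=\sum_jV_w[f(X_j,w)],\qquad \tilde V=\sum_j\min\{V_w[f(X_j,w)],1\}.$$
The cross validation loss $CV$ is obtained from $B_t$ by leaving $X_j$ out of the *a posteriori* distribution in the $j$th term. Hence $E[CV]$ equals $E[B_g]$ for $n-1$ samples.

Let $R_n$ denote either of the two remainders
$$E[B_t]+\frac\beta nE[V]-E[B_g],\qquad E[G_t]+\frac\beta nE[V]-E[G_g].$$
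Every statement about $R_n$ applies to both. The *equations of states* assert that $R_n=o(1/n)$. We define $\tilde R_n$ in the same way with $\tilde V$ in place of $V$.

### 2.2 Notations

Positive constants $c,C$ may depend on $q,p,\varphi,\beta$, but not on $n$ or the samples. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The number $n$ is always sufficiently large.

We represent the log density ratio as
$$f(x,w)=K(w)-\langle U(x),\theta(w)\rangle,\qquad E_X[U(X)]=0,\tag{1}$$
where $U$ and $\theta$ take values in a separable Hilbert space $H$ with norm $|\cdot|$. Put $M(x)=1+|U(x)|$. We use the following conditions, for all $w,w'\in W$ and $t>0$.

- **(A1)** $K$ is bounded, and $|\theta(w)|^2\lesssim K(w)$.
- **(A2)** $\varphi\{K\le2t\}\lesssim\varphi\{K\le t\}$.
- **(A3)** $|\theta(w)-\theta(w')|\lesssim E_X|\langle U(X),\theta(w)-\theta(w')\rangle|$.
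- **(A4)** $|K(w)-K(w')|\lesssim(K(w)^{1/2}+K(w')^{1/2})\,|\theta(w)-\theta(w')|$.

### 2.3 Smooth and analytic cases

These conditions cover the following three cases with index $s>1$.

**Smooth case.** The function $f(x,\cdot)$ is $C^\infty$ on a fixed neighborhood of $W$, and the supremum there of the absolute value of each derivative belongs to $L^s(q)$. The true distribution is regular in the sense of [1]: $w_0$ is the only minimizer, and $\nabla^2K(w_0)$ is positive definite. The point $w_0$ is interior, and $\varphi$ has a density between two positive constants near it.

**Identifiable case.** In addition to the smooth case, neither $f(X,w)-f(X,w')$ with $w\neq w'$ nor $u\cdot\nabla f(X,w)$ with $u\ne0$ is almost surely constant.

**Analytic case** ($s\ge2$). The function $f(x,\cdot)$ extends holomorphically to a bounded complex neighborhood $\Omega$ of $W$, with $\sup_\Omega|f(x,\cdot)|\in L^s(q)$. The variance is relatively finite, that is, $E_X[f(X,w)^2]\lesssim K(w)$. The set $W$ is defined by finitely many analytic inequalities. The density of $\varphi$ is the product of a nonnegative analytic function and a positive smooth one, and its support contains $w_0$.

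The analytic case is the setting of [5] with a general index. The true distribution may be singular and nonparametrizable. We use one fact from singular learning theory [3]. For such $K,W,\varphi$, either $\varphi\{K=0\}>0$, or there exist $\lambda>0$ and an integer $l\geq0$ such that
$$\varphi\{K\le t\}\asymp t^\lambda(\log(1/t))^{l}\qquad(t\to0).\tag{2}$$

Lemma 1 shows that (A1) and (A2) hold in the smooth case, (A1)–(A3) in the analytic case, and (A1)–(A4) in the identifiable case, always with $E[M^s]<\infty$.

## 3 Main Results

### 3.1 Equations of states

**Theorem 1.** *Assume (A1), (A2), and $E[M^s]<\infty$.*

1. *If (A3) holds and $2\le s<3$, then $R_n=o(n^{3/2-s})$. In particular, the equations of states hold if $s=5/2$.*
2. *If $s=3$, then the equations of states hold without (A3).*
3. *If $2\le s\le3$, then $\tilde R_n=O(n^{-s/2})$ and $\tilde R_n=o(1/n)$.*

For the lower bound, we call a learning machine a *curved normal model* if
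$$p(x|w)=(2\pi)^{-N/2}\exp(-|x-m(w)|^2/2)\qquad(x\in\mathbf R^N),$$
where $W$ is a finite union of closed cubes, $m$ is analytic near $W$, the density of $\varphi$ lies between two positive constants, and $m(W)$ is not convex.

Motzkin's theorem [12] states that a closed subset of $\mathbf R^N$ is convex if every point has a unique nearest point in it. Hence some $z\in\mathbf R^N$ has two different nearest points $m_1,m_2\in m(W)$. We fix them, and call $w_0$ *generic* if
$$\langle z-m(w_0),m_1-m_2\rangle\ne0 .$$
This excludes only one hyperplane of means. A parameter with $m(w_0)=m_1$ is generic, so generic interior points exist.

**Theorem 2.**

1. *Take any curved normal model, any generic $w_0$, any $2\le s<3$, and any positive sequence $e_n\to0$. There exists a nonparametrizable density $q$ with mean $m(w_0)$ which satisfies (A1)–(A4) with $M\asymp1+|x|$ and $E[M^s]<\infty$, and for which*
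$$\limsup_{n\to\infty}\frac{R_n}{e_n\,n^{3/2-s}}=\infty .$$
2. *There exists a nonparametrizable example which belongs to the smooth case for every index $s<3$, and for which $\limsup nR_n=\infty$.*

**Remark.** If $W$ is a cube, $m$ is an injective immersion, and $w_0$ is interior, then the first example is regular, identifiable, and analytic, and $\mathrm{tr}(IJ^{-1})$ is finite. Taking $e_n=1/\log n$, we see that the equations of states can fail for every $s<5/2$ even in this most favorable situation.

### 3.2 Comparison with cross validation

Cross validation attains the same rates with one moment less.

**Theorem 3.** *Let $1<s<2$.*

1. *If (A1)–(A4) hold and $E[M^s]<\infty$, then $E[CV]-E[B_g]=o(n^{1/2-s})$. In particular, the bias is $o(1/n)$ if $s=3/2$.*
2. *For any curved normal model, generic $w_0$, and positive sequence $e_n\to0$, there exists a density $q$ with mean $m(w_0)$ which satisfies these assumptions and*
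$$\limsup_{n\to\infty}\frac{E[CV]-E[B_g]}{e_n\,n^{1/2-s}}=\infty .$$

## 4 Preparation of Proof

### 4.1 Representation and sums of samples

**Lemma 1.** *Each of the three cases with index $s$ has a representation (1) which satisfies $E[M^s]<\infty$, (A1), and (A2). It also satisfies (A3) in the analytic case, and (A3) and (A4) in the identifiable case.*

Put $Z=\sum_{i=1}^{n-1}U(X_i)$. For independent centered $H$-valued variables $U_i$ and $r\ge1$, symmetrization and the Khintchine–Kahane inequality [13] give
$$E\Bigl|\sum U_i\Bigr|^r\le C_r\,E\Bigl(\sum|U_i|^2\Bigr)^{r/2}.\tag{3}$$
Hence $E|Z|^s\lesssim n^{s/2}$ if $s\ge2$ and $E[M^s]<\infty$.

We may also split $U$ into a bounded centered part and a centered part with arbitrarily small $L^s$ norm. Applying (3) to each part shows that $|Z|^2/n$ is uniformly integrable if $s=2$, and that $E|Z|^s=o(n)$ if $1<s<2$.

### 4.2 Expectations by *a posteriori* distributions

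For $n/2\le\tau\le2n$ and $v\in H$, define a probability distribution
$$\pi_{\tau,v}(dw)\propto\exp(-\beta\tau K(w)+\beta\langle v,\theta(w)\rangle)\,\varphi(dw).$$
We write $\pi[g]$ for the average of $g$ by $\pi$. Put
$$T(\tau,v)=\pi_{\tau,v}\bigl[\,|\theta-\pi_{\tau,v}[\theta]|^2\bigr],\qquad\delta(t)=\min\{1,(\sqrt n+t)/n\}.$$
For $t,u\ge0$,
$$\delta(t)\ge n^{-1/2},\qquad\delta(t+u)\le\delta(t)(1+u/\sqrt n),\qquad\delta(t+u)\le\delta(t)+\min\{1,u/n\}.\tag{4}$$

Firstly, we bound the distance from the optimal parameters.

**Lemma 2.** *Assume (A1) and (A2). For all $u\ge0$ and each fixed $j\geq1$,*
$$\pi_{\tau,v}\{K>C(|v|^2/n^2+u/n)\}\le Ce^{-u},\qquad\pi_{\tau,v}[K^{j/2}]\lesssim\delta(|v|)^j .$$

Since $|f(x,w)|\lesssim M(x)K(w)^{1/2}$, it follows that
$$\pi_{\tau,v}[\,|f(x,\cdot)|^j]\lesssim M(x)^j\delta(|v|)^j .\tag{5}$$

Secondly, we bound the spread. Lemma 2 gives $T\lesssim\delta^2$. The next lemma replaces one factor $\delta$ by $n^{-1/2}$ on average, wherever an outlier moves the distribution.

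For a constant $r_0$, let $\mathcal I=\{i\le n-1:|U(X_i)|\le r_0\}$. Let $\mathcal F$ be generated by $\mathcal I$ and the samples $X_i$ with $i\le n-1$, $i\notin\mathcal I$. Put $\bar Z=E[Z|\mathcal F]$ and $Z'=Z-\bar Z$. Given $\mathcal F$, the vector $Z'$ is a sum of $\#\mathcal I$ independent, identically distributed, centered vectors of norm at most $2r_0$.

**Lemma 3.** *Assume (A1)–(A3), and let $r_0$ be sufficiently large. The event $\{\#\mathcal I\ge n/2\}$ has probability at least $1-e^{-cn}$. On this event, for every nonrandom $v\in H$,*
$$E[T(\tau,Z+v)\mid\mathcal F]\lesssim n^{-1/2}\,\delta(|\bar Z|+|v|).$$

### 4.3 Transition caused by an outlier

In a curved normal model, translate the sample space so that $m(w_0)=0$. If $q$ has mean zero, then (1) holds with
$$U(x)=x,\qquad\theta=m,\qquad K=|\theta|^2/2 .\tag{6}$$
For any $z\in\mathbf R^N$, let $K_-(z)$ and $K_+(z)$ be the least and greatest values of $K$ on the set of minimizers of $K-\langle z,\theta\rangle$. These minimizers correspond to the points of $m(W)$ nearest to $z$. For the point $z$ of Section 3.1, genericity gives $|m_1|^2-|m_2|^2=2\langle z,m_1-m_2\rangle\neq0$, hence $K_-(z)<K_+(z)$.

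**Lemma 4.** *Fix any $z$. Let $\sqrt n\le h=o(n)$, let $\tau,y\in[n-2h,n+2h]$ satisfy $|\tau-y|\ge h$, and let $|u|=o(h)$. Then, uniformly,*
$$\pi_{\tau,yz+u}[K]=K_\pm(z)+o(1),$$
$$\pi_{\tau,yz+u}[\langle z,\theta\rangle]=K_\pm(z)-\min_W(K-\langle z,\theta\rangle)+o(1),$$
*where $\pm$ is the sign of $y-\tau$.*

## 5 Proofs

Let $X,Y$ be two further independent samples, and write $f_X=f(X,\cdot)$ and $M_X=M(X)$. Let $E_{a,b}$ be the average by the *a posteriori* distribution of $X_1,\dots,X_{n-1}$, reweighted by $e^{-af_X-bf_Y}$. This distribution is $\pi_{\tau,v}$ with
$$\tau=n-1+(a+b)/\beta,\qquad v=Z+(aU(X)+bU(Y))/\beta .$$
For $0\le a\le1$, put $\sigma(t)=\mathrm{Var}_{t,0}[f_X]$, $\kappa(b)=\mathrm{Cov}_{a,b}[f_X,f_Y]$, and
$$\Gamma_a=E_{a,0}[f_X]-E_{a+\beta,0}[f_X]=\int_0^\beta\sigma(a+b)\,db,$$
$$\Delta_a=E\bigl[E_{a,0}[f_X]-E_{a,\beta}[f_X]\bigr]=\int_0^\beta E[\kappa(b)]\,db .$$
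The derivative of $-\log E_{0,b}[e^{-af_X}]$ in $a$ is $E_{a,b}[f_X]$. Regard $Y$ as the $n$th sample for the generalization loss, and $X$ as the $n$th sample for the training loss. Then
$$E[B_g-B_t]=\int_0^1(E[\Gamma_a]-\Delta_a)\,da,\qquad E[G_g-G_t]=E[\Gamma_0]-\Delta_0,\tag{7}$$
$$E[CV-B_g]=\int_0^1\Delta_a\,da,\qquad E[\tilde V]=nE[\min\{\sigma(\beta),1\}],\tag{8}$$
$$R_n-\tilde R_n=\beta E[(\sigma(\beta)-1)_+].\tag{9}$$
Since $E_{a,0}$ does not depend on $Y$, and the average of $f_Y$ is $K$,
$$\Delta_a=\beta E\bigl[\mathrm{Cov}_{a,0}[f_X,K]\bigr]+\int_0^\beta E[\kappa(b)-\kappa(0)]\,db .\tag{10}$$
Note that $-\sigma'$ and $-\kappa'$ are the third central moments of $(f_X,f_X,f_X)$ and $(f_X,f_Y,f_Y)$, respectively. All bounds below are uniform in $a$.

### 5.1 Proof of Theorem 1

Put $\delta_0=\delta(|Z|)$, $\omega(t)=\min\{t^2,t^3\}$, and
$$\eta_n=E[\omega(M_X\delta_0)].$$
For $2\le s\le3$ we have $\omega(t)\le t^s$, so $\eta_n\lesssim n^{-s/2}$ by independence and (3). Moreover, $nM_X^2\delta_0^2$ is uniformly integrable and $M_X\delta_0\to0$ in probability. Hence $\eta_n=o(1/n)$, even if $s=2$. By (4),
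$$M_X>\sqrt n\quad\Longrightarrow\quad\omega(M_X\delta_0)=M_X^2\delta_0^2\ge1 .\tag{11}$$

Firstly, we estimate $\Delta_a$. Put $\delta_2=\delta(|Z|+M_X+M_Y)$. Lemma 2, (5), and Hölder's inequality give
$$|\mathrm{Cov}_{a,0}[f_X,K]|\lesssim M_X\delta_2^3,\qquad|\kappa|\lesssim M_XM_Y\delta_2^2,\qquad|\kappa'|\lesssim M_XM_Y^2\delta_2^3 .$$
Therefore (10) yields
$$|\Delta_a|\lesssim E[M_XM_Y\delta_2^2\min\{1,M_Y\delta_2\}].$$
Let $M_*=\max\{M_X,M_Y\}$. If $M_*\le\sqrt n$, then $\delta_2\le3\delta_0$. Otherwise $\delta_2^2\lesssim\delta_0^2+M_*/n\lesssim M_*\delta_0^2$, and (11) applies to $M_*$. In both cases the integrand is at most a constant times $M_X\omega(M_Y\delta_0)+M_Y\omega(M_X\delta_0)$. Hence $|\Delta_a|\lesssim\eta_n$.

Secondly, we estimate $\Gamma_a$. Put $\delta_1=\delta(|Z|+M_X)$. If $M_X\le\sqrt n$, then $\delta_1\le2\delta_0$. Thus $\sigma\lesssim(M_X\delta_0)^2$ and $|\sigma'|\lesssim(M_X\delta_0)^3$ on $[0,1+\beta]$. Since $(t-1)_+\le\min\{t,t^{3/2}\}$,
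$$|\Gamma_a-\beta\sigma(\beta)|+(\sigma(\beta)-1)_+\lesssim\omega(M_X\delta_0)\qquad(M_X\le\sqrt n).\tag{12}$$
If $M_X>\sqrt n$, we use the first expression for $\Gamma_a$. By (4) and (5),
$$|\Gamma_a|\lesssim M_X\delta_1\le M_X\delta_0(1+M_X/\sqrt n)\le2M_X^2\delta_0^2 .$$
Together with (11), this shows that in both cases
$$|\Gamma_a-\beta\min\{\sigma(\beta),1\}|\lesssim\omega(M_X\delta_0).$$
By (7) and (8), $|\tilde R_n|\lesssim\eta_n$. This proves part 3.

Lastly, we estimate (9). By (1), $\sigma(\beta)\le C+2M_X^2T(n,Z+U(X))$. Hence (11) and (12) give
$$|R_n|\lesssim\eta_n+E[M_X^2\,T(n,Z+U(X));\,M_X>\sqrt n].\tag{13}$$
By Lemma 2 and (4), $T(n,Z+U(X))\lesssim\delta_1^2\lesssim\delta_0^2+M_X/n$. Therefore
$$|R_n|\lesssim\eta_n+n^{-1}E[M^3;M>\sqrt n],$$
which proves part 2.

Under (A3), apply Lemma 3 conditionally on $X$. Since $E|\bar Z|\le E|Z|\lesssim\sqrt n$ and $\delta$ is concave,
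$$E[T(n,Z+U(X))\mid X]\lesssim n^{-1/2}\min\{1,M_X/n\}\qquad(M_X>\sqrt n).$$
The exceptional event of Lemma 3 is absorbed here because $T$ is bounded. Thus
$$|R_n|\lesssim n^{-s/2}+n^{-1/2}E[M^2\min\{1,M/n\}].$$
For $2\le s<3$, the variable $n^{s-2}M^2\min\{1,M/n\}$ is at most $M^s$ and tends to zero. Hence the second term is $o(n^{3/2-s})$ by dominated convergence. The first term is also $o(n^{3/2-s})$, which proves part 1. ∎

### 5.2 Proof of Theorem 2

**Construction.** We use the coordinates (6) and the point $z$ with $K_-(z)<K_+(z)$. The construction works for every $1<s<3$, and will also be used for Theorem 3.

Starting from a large integer $n_0$, choose integers $n_k$ such that
$$n_k\ge\exp(n_{k-1}),\qquad\sup_{n\ge n_k/2}e_n\le\frac1{k^3n_{k-1}}.\tag{14}$$
Put $\varepsilon_k=k^{-2}n_k^{-s}$ and $h_k=n_{k-1}\lceil\sqrt{n_k}\rceil$.

Let $q$ be the density of $\xi+\Xi$, where $\xi$ is standard normal and $\Xi$ is an independent vector defined as follows. With probability $\varepsilon_k$, the sample has *level* $k\ge1$, and $\Xi=\pm yz$, where the sign is fair and $y$ is uniform on $[n_k-h_k,n_k+h_k]$. Otherwise it has level $0$, and $\Xi=0$.

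This density is symmetric, has a finite $s$th moment, and is not a normal density with identity covariance. Conditions (A1) and (A4) follow from (6). Condition (A2) follows from (2), applied to each cube that contains a zero of $K$. Condition (A3) holds because $u\mapsto E|\langle X,u\rangle|$ is a norm on $\mathbf R^N$.

Now write $n=n_k$, $h=h_k$, $\varepsilon=\varepsilon_k$, and let $k\to\infty$. Call a sample *ordinary* if its level is less than $k$. We use three facts.

- $k\le n_{k-1}\le\log n$.
- $n\varepsilon\to0$, and levels above $k$ have total probability $o(\varepsilon)$.
- An ordinary sample has mean zero and second moment $O(n_{k-1})$. Hence a sum of at most $2n$ ordinary samples is $o_p(h)$.

**Proof of part 1.** Consider the event that $X=\xi+yz$ has level $k$ and positive sign, and that $X_1,\dots,X_{n-1}$ are ordinary. Its probability is at least $\varepsilon/3$. On this event, the *a posteriori* distribution of these $n$ samples is $\pi_{n,yz+u}$, where $u=Z+\xi=o_p(h)$ is independent of $y$.

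Let $\chi(y)$ be the variance of $\langle z,\theta\rangle$ under this distribution. Since $f_X=K-\langle\xi,\theta\rangle-y\langle z,\theta\rangle$,
$$\sigma(\beta)\ge\tfrac12y^2\chi(y)-C(1+|\xi|^2).$$
The derivative of $\pi_{n,yz+u}[\langle z,\theta\rangle]$ in $y$ is $\beta\chi(y)$. Apply Lemma 4 at $y=n\pm h$. By bounded convergence, conditionally on the event,
$$E\Bigl[\frac1{2h}\int_{n-h}^{n+h}\chi(y)\,dy\Bigr]=\frac{K_+(z)-K_-(z)+o(1)}{2\beta h}.$$
Hence (9) gives
$$R_n-\tilde R_n\ge c\,\frac{\varepsilon n^2}h\ge c'\,\frac{n^{3/2-s}}{k^2n_{k-1}}.$$
By Theorem 1, $\tilde R_n=O(n^{-s/2})$. This is negligible because $s<3$ and $k^2n_{k-1}\le(\log n)^3$. By (14), $R_n/(e_nn^{3/2-s})\ge ck$ at $n=n_k$, which proves part 1.

**Proof of part 2.** Let the sample space be $\mathbf Z\cup\{*\}$. If densities on $\mathbf R$ are preferred, replace each point by a unit interval. Let $\varphi$ be uniform on $W=[-1,1]$. Take disjoint closed intervals $I_k\subset[1/2,1]$, and smooth functions $0\le b_k\le1$ that are supported in $I_k$ and equal to one on a subinterval.

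For a new, rapidly increasing sequence $n_k$, put
$$q(\pm k)=k\,n_k^{-3},\qquad q(*)=0,\qquad f(0,w)=w^2,\qquad f(\pm k,w)=w^2\mp A_kb_k(w),$$
and give the remaining true probability to $0$. The number $A_k$ is defined by
$$\int_{I_k}e^{-\beta n_kw^2+\beta A_kb_k(w)}dw=Q_k,\qquad Q_k=\int_{-1}^1e^{-\beta n_kw^2}dw\asymp n_k^{-1/2}.$$
If $n_k$ is large enough, the intermediate value theorem gives a solution with $0<A_k<2n_k$. We also require $k\|b_k\|_{C^k}\le\log n_k$.

For $x\in\mathbf Z$, define $p(x|w)=p_0(x)e^{-f(x,w)}$, where $p_0(0)=1/2$ and $p_0(\pm k)=e^{-3n_k}$. The remaining probability is positive and smooth in $w$, and is given to $*$.

Then $K(w)=w^2$, so $q$ is regular and nonparametrizable. A derivative of $f(\pm k,\cdot)$ of any fixed order is $O(n_k\log n_k)$. Hence the example belongs to the smooth case for every $s<3$.

Let $n=n_k$, and let $N_j$ be the number of occurrences of $j$ among $X_1,\dots,X_{n-1}$. Consider the event that $X=k$, that $|X_i|<k$ for all $i\le n-1$, and that $A_j|N_j-N_{-j}|\le n/8$ for $1\le j<k$. By Chebyshev's inequality, its probability is at least $kn^{-3}/2$ if the sequence increases rapidly enough.

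On this event, the unnormalized *a posteriori* density is
$$\exp\Bigl(-\beta nw^2+\beta A_kb_k(w)+\beta\sum_{1\le j<k}(N_j-N_{-j})A_jb_j(w)\Bigr).$$
Its mass is $Q_k$ on $I_k$, is $(1-o(1))Q_k$ on $(-1/2,1/2)$, and is $O(e^{-\beta n/8})$ elsewhere. The part of $I_k$ where $A_kb_k<n/8$ also has mass $O(e^{-\beta n/8})$.

Thus each of the sets $\{f_X\ge0\}$ and $\{f_X\le1-n/8\}$ has *a posteriori* probability $1/2+o(1)$, and $\sigma(\beta)\ge cn^2$. By (9), $n(R_n-\tilde R_n)\ge ck$. Since $n\tilde R_n\to0$ by Theorem 1, part 2 follows. ∎

### 5.3 Proof of Theorem 3

**Proof of part 1.** Fix $1/2<\gamma<1/s$ and put
$$\delta_*=\min\{1,(n^\gamma+|\bar Z|+M_X+M_Y)/n\}.$$
Let $T$ denote $T(\tau,v)$ for the distribution that defines $E_{a,b}$. Let $T_1$ be the average of
$$(K(w)^{1/2}+K(w')^{1/2})\,|\theta(w)-\theta(w')|^2$$
over two independent parameters from this distribution.

By (A4), $|f(x,w)-f(x,w')|\lesssim M(x)|\theta(w)-\theta(w')|$. Absolute central moments are bounded by the moments of such differences. Hence (A1) and (A4) give
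$$|\mathrm{Cov}_{a,b}[f_X,K]|\lesssim M_XT_1,\qquad|\kappa|\lesssim M_XM_YT,\qquad|\kappa'|\lesssim M_XM_Y^2T_1 .\tag{15}$$

The exceptional event of Lemma 3 contributes $O(e^{-cn})$ to (10). Outside it,
$$E[T\mid\mathcal F,X,Y]\lesssim n^{-1/2}\delta_* .$$
By (3) with a large exponent, $P(|Z'|>n^\gamma\mid\mathcal F)\lesssim n^{-2}$. If $|Z'|\le n^\gamma$, then Lemma 2 with $u=n^{2\gamma-1}$ shows that $\{K>C\delta_*^2\}$ has *a posteriori* probability $O(n^{-2})$. In that case $T_1\lesssim\delta_*T+n^{-2}$. Since $T_1$ is bounded and $\delta_*^2\ge1/n$,
$$E[T_1\mid\mathcal F,X,Y]\lesssim n^{-1/2}\delta_*^2 .$$
Using these bounds and (15) in (10), we obtain
$$|\Delta_a|\lesssim n^{-1/2}E[M_XM_Y\,g(\delta_*)],\qquad g(t)=t\min\{1,M_Yt\}.$$

The number $\delta_*$ is at most three times the largest of $(n^\gamma+|\bar Z|)/n$, $\min\{1,M_X/n\}$, and $\min\{1,M_Y/n\}$. Use $g(t)\le M_Y^{s-1}t^s$ for the first of these, and $g(t)\le t$ for the other two. By independence,
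$$|\Delta_a|\lesssim n^{-1/2}\Bigl(\frac{n^{\gamma s}+E|Z|^s}{n^s}+E[M\min\{1,M/n\}]\Bigr).$$
The first term in parentheses is $o(n^{1-s})$ by Section 4.1. So is the second, by dominated convergence. Now (8) proves part 1.

**Proof of part 2.** Use the construction and the notation at the beginning of Section 5.2. Let $\mathcal B(\tau)$ be $E[B_g]$ for $\tau$ samples. We prove that
$$\mathcal B(n-2h)-\mathcal B(n+2h)\ge cn\varepsilon .\tag{16}$$
It then follows that some integer $\tau\in(n-2h,n+2h]$ satisfies
$$\mathcal B(\tau-1)-\mathcal B(\tau)\ge\frac{cn\varepsilon}{4h}\ge c'\frac{n^{1/2-s}}{k^2n_{k-1}}.$$
The left side is the bias of $CV$ for $\tau$ samples, so (14) gives the assertion.

Put $\ell(x,\pi)=-\log\pi[e^{-f(x,\cdot)}]$. Adding a sample $X_i$ changes $\ell(x,\pi)$ by at most $2\beta\sup_w|f(X_i,w)|$, whatever $x$ is. Hence test samples that are not ordinary contribute $O(\varepsilon h)=o(n\varepsilon)$ to the left side of (16).

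It remains to study $\ell(\pi)=E_X[\ell(X,\pi)\mid X\text{ is ordinary}]$, which is bounded uniformly in $k$ and $\pi$. Taylor's formula gives
$$\ell(x,\pi)=\pi[f(x,\cdot)]-\int_0^1(1-t)\,\mathrm{Var}_t[f(x,\cdot)]\,dt,\tag{17}$$
where $\mathrm{Var}_t$ refers to $\pi$ reweighted by $e^{-tf(x,\cdot)}$. Over ordinary $x$, the first term has average $\pi[K]$. For $\tau=n\mp2h$, we divide the training sets into three classes.

Firstly, suppose that all training samples are ordinary. An ordinary sample has fourth moment $O((\log n)^4)$. By Lemma 2, (5), and (17), the conditional average of $|\ell(\pi)|$ is $O((\log n)^C/n)$. This is $o(n\varepsilon)$ because $s<2$.

Secondly, suppose that exactly one training sample has level $k$ and the others are ordinary. Each of the two signs has probability $(1+o(1))n\varepsilon/2$.

The sum $\xi_\tau$ of the normal parts has covariance $\tau$ times the identity, and is independent of all the vectors $\Xi$. Gaussian integration by parts, conditionally on those vectors, gives
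$$\beta\tau E[T]=E\langle\xi_\tau,\pi[\theta]\rangle\lesssim\sqrt\tau ,$$
where $T$ is the variance of $\theta$ under $\pi$. The integral in (17) is at most $\min\{CM(x),e^{CM(x)}T\}$, and the law of an ordinary sample is at most $2q$. Hence the average of this integral tends to zero.

By Lemma 4, the conditional average of $\ell(\pi)$ at $\tau=n\mp2h$ therefore tends to $K_\pm(z)$ for the positive sign, and to $K_\pm(-z)$ for the negative sign.

Lastly, all other training sets have probability $o(n\varepsilon)$. Thus the left side of (16) equals
$$\frac{n\varepsilon}2\bigl\{K_+(z)-K_-(z)+K_+(-z)-K_-(-z)+o(1)\bigr\}.$$
The first difference is positive and the second is nonnegative, which proves (16). ∎

## 6 Discussion

We discuss three aspects of the results.

Firstly, we consider the shape of the learning machine. Suppose that $m(w)=w$, that $W$ is a convex body containing the true mean, and that the density of $\varphi$ lies between two positive constants. The *a posteriori* distribution is then a bounded perturbation of a normal distribution restricted to a convex set. The Brascamp–Lieb inequality gives $T\lesssim1/n$, and (13) shows that two moments suffice. Hence nonconvexity cannot be dropped from Theorem 2. It is a global property, which the matrices $I$ and $J$ at $w_0$ do not detect.

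**Example.** Take the one-dimensional normal model discussed in [1], with the uniform *a priori* distribution on $[-1,1]\cup[2,3]$. Then $w_0=0$ is generic for $z=3/2$. Let $q$ be given by Theorem 2 with $s=9/4$ and $e_n=1/\log n$. The empirical Takeuchi penalty is $TIC_n=n^{-1}\sum_j(X_j-w_{MLE})^2$. Since $w_{MLE}$ is bounded and tends to zero in probability,
$$E[TIC_n]\to E[X^2]=\mathrm{tr}(IJ^{-1})<\infty,\qquad\text{whereas}\qquad\limsup_{n\to\infty}E[\beta V]=\infty .$$
Thus the equivalence of $\beta V$ and $TIC_n$ in Theorem 2 of [1] does not extend to their averages in general.

Secondly, we consider the shape of the tail. Our lower bounds use separated clusters of outliers, and hold along a subsequence of sample sizes. Some irregularity of this kind is necessary. Assume (A1), (A2), and $E[M^2]<\infty$. Suppose that, given the direction $e=U/|U|$, the length $|U|$ has a density beyond some fixed point, bounded by a fixed nonincreasing function $r$ with $\int^\infty t^2r(t)dt<\infty$. For $L\ge\sqrt n/2$, the derivative identity of Section 5.2 and Lemma 2 give
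$$E\int_L^{2L}t^2\,\mathrm{Var}_{\pi_{n,Z+te}}[\langle e,\theta\rangle]\,r(t)\,dt\lesssim L^2r(L)\,\frac Ln .$$
The sum over dyadic $L$ is $o(1/n)$. In the derivation of (13), $M_X^2T$ only served to bound the variance of $\langle U(X),\theta\rangle$. Hence the equations of states hold for such tails.

Lastly, we consider the practical calculation. The truncation $\tilde V$ needs no computation beyond that of $V$. In [7], a large term of $V$ is treated as a warning. Theorem 1 shows that capping such terms restores the equations of states under the second moment condition alone.

## 7 Conclusion

We determined the moment condition under which the equations of states hold. It is $5/2$ in the analytic and identifiable cases, and $3$ in the smooth regular case. For $2\le s<3$, the optimal remainder in the first two cases is $o(n^{3/2-s})$, and no curved normal model admits a better one. The truncated functional variance needs only two moments, and cross validation needs exactly $3/2$ in the identifiable case.

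## 8 Appendix

### 8.1 Proof of Lemma 1

**Smooth case.** Let $H$ be the Sobolev space on $\mathbf R^d$ of an integer order greater than $d/2+1$. Let $\psi$ be a smooth cutoff which equals one near $W$ and has compact support in the given neighborhood. Put $U(x)=\psi\cdot(K-f(x,\cdot))$, and let $\theta(w)$ represent the functional $g\mapsto g(w)-g(w_0)$.

Then (1) holds and $E[M^s]<\infty$. The Sobolev embedding gives $|\theta(w)-\theta(w')|\lesssim|w-w'|$. Regularity and compactness give $K(w)\asymp|w-w_0|^2$. Hence (A1) and (A2) hold.

**Identifiable case.** Put
$$\rho(w,w')=E_X|\langle U(X),\theta(w)-\theta(w')\rangle| .$$
Suppose that $\rho(w,w')/|w-w'|\to0$ along a sequence. Pass to a subsequence on which $w$, $w'$, and the direction of $w-w'$ converge. By dominated convergence, a difference or a directional derivative of $f(X,\cdot)$ is then almost surely constant, contrary to the assumption. Therefore
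$$|w-w'|\lesssim\rho(w,w')\lesssim|\theta(w)-\theta(w')|\lesssim|w-w'| ,$$
which gives (A3). Since $|\nabla(\psi K)(w)|\lesssim|w-w_0|$ on $\mathbf R^d$, we also obtain (A4).

**Analytic case.** Regard $U(x)=K-f(x,\cdot)$ as an element of the space of square integrable holomorphic functions on $\Omega$, considered as a real Hilbert space. Let $H$ be the closed span of the support of the law of $U(X)$. Its elements are real on $W$ and vanish at $w_0$. Let $\theta(w)\in H$ represent evaluation at $w$. Then (1) holds and $E[M^s]<\infty$.

Define $\rho$ as above. If $\rho(w,w')=0$, then $\theta(w)=\theta(w')$ by the definition of $H$. Thus, if (A3) fails, there are pairs $(w_k,w_k')$ converging to some point, with $\rho(w_k,w_k')>0$, such that the vectors
$$\vartheta_k=\frac{\theta(w_k)-\theta(w_k')}{\rho(w_k,w_k')}$$
are unbounded.

Let $H_0$ consist of the vectors $E_X[a(X)U(X)]$ with $a$ bounded and measurable. It is dense in $H$, because a vector orthogonal to it is almost surely orthogonal to $U(X)$. Each $g\in H_0$ satisfies $|g(w)-g(w')|\le C_g\rho(w,w')$.

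Let $\mathcal O$ be the ring of holomorphic germs at the limit point in $\mathbf C^{2d}$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $g(w)-g(w')$ with $g\in H_0$.

Taylor coefficients are continuous on $H$, and finite-dimensional subspaces are closed. Hence, for every $g\in H$, the germ $g(w)-g(w')$ belongs to $\mathfrak a+\mathfrak m^j$ for all $j$. By Krull's intersection theorem, $\bigcap_j(\mathfrak a+\mathfrak m^j)=\mathfrak a$. So this germ is a finite combination of the generators with locally bounded coefficients.

Therefore $\langle g,\vartheta_k\rangle$ is bounded for every $g\in H$. The uniform boundedness principle now gives a contradiction, which proves (A3).

Since $\theta(w_0)=0$, (A3) gives $|\theta(w)|^2\lesssim E_X[f(X,w)^2]\lesssim K(w)$, which is (A1). Condition (A2) follows from (2), and is trivial if $\varphi\{K=0\}>0$. ∎

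### 8.2 Proof of Lemma 2

By (A1), $|\langle v,\theta\rangle|\le\tau K/2+C|v|^2/\tau$. Hence
$$\pi_{\tau,v}[e^{\beta\tau K/4}]\le e^{C|v|^2/\tau}\,\frac{\int e^{-\beta\tau K/4}d\varphi}{\int e^{-3\beta\tau K/2}d\varphi}.$$
The denominator is at least $c\,\varphi\{K\le1/\tau\}$. By (A2), $\varphi\{K\le2^j/\tau\}\le C^j\varphi\{K\le1/\tau\}$. Summing over dyadic ranges of $K$ shows that the numerator is at most $C\varphi\{K\le1/\tau\}$. Thus the ratio is bounded.

Markov's inequality gives the first assertion. Integrating it over $u$ and using the boundedness of $K$ gives the second. ∎

### 8.3 Proof of Lemma 3

Let $U,U'$ be independent copies of $U(X)$, and let $e=\theta(w)-\theta(w')$. By Jensen's inequality and (A3), $E|\langle U-U',e\rangle|\ge c_0|e|$ for some $c_0>0$. Choose $r_0$ such that
$$P(|U|\le r_0)\ge3/4,\qquad E[\,|U-U'|;\ \max\{|U|,|U'|\}>r_0]\le c_0/2 .$$
The first assertion follows from Hoeffding's inequality.

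From now on, condition on $\mathcal F$, with $l=\#\mathcal I\ge n/2$. Let $\zeta$ be one of the $l$ summands of $Z'$, and let $\zeta'$ be an independent copy. By the choice of $r_0$,
$$E[\langle\zeta-\zeta',e\rangle^2]\ge c_0^2|e|^2/4 .\tag{18}$$
Put $v_0=Z+v-\zeta$, which is independent of $(\zeta,\zeta')$. Write $\mu(u)=\pi_{\tau,u}[\theta]$, and let $\mathrm{Var}_u$ be the variance by $\pi_{\tau,u}$. Exchangeability and $E[\zeta]=0$ give
$$\begin{aligned}E\langle Z',\mu(Z+v)\rangle&=\frac l2E\langle\zeta-\zeta',\mu(v_0+\zeta)-\mu(v_0+\zeta')\rangle\\&=\frac{\beta l}2E\int_0^1\mathrm{Var}_{v_0+t\zeta+(1-t)\zeta'}[\langle\zeta-\zeta',\theta\rangle]\,dt .\end{aligned}\tag{19}$$

A bounded change of $u$ multiplies the density of $\pi_{\tau,u}$ by a factor between two positive constants. It therefore changes every variance by at most a constant factor. Moreover, a variance is half the mean squared difference of two independent draws. Hence, by (18), the right side of (19) is at least
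$$cnE\bigl[\mathrm{Var}_{v_0}[\langle\zeta-\zeta',\theta\rangle]\bigr]\ge c'nE[T(\tau,v_0)]\ge c''nE[T(\tau,Z+v)].$$

On the other hand, (A1), Lemma 2, and (4) show that the left side of (19) is at most
$$C\,\delta(|\bar Z|+|v|)\,E[\,|Z'|(1+|Z'|/\sqrt n)]\lesssim\sqrt n\,\delta(|\bar Z|+|v|).$$
Comparing the two bounds proves the lemma. ∎

### 8.4 Proof of Lemma 4

Put $D=K-\langle z,\theta\rangle-\min_W(K-\langle z,\theta\rangle)\ge0$, and let $K_*=K_\pm(z)$ with the sign of $y-\tau$. The distribution $\pi_{\tau,yz+u}$ is proportional to $e^{-\beta F}\varphi$, where
$$F=yD+(\tau-y)(K-K_*)-\langle u,\theta\rangle .$$
Take a parameter at which $D=0$ and $K=K_*$. Its neighborhood of radius $1/n$ has *a priori* probability at least $cn^{-d}$, and $F\le C+C|u|$ there. Hence
$$\pi_{\tau,yz+u}\{F>C+C|u|+\sqrt h\}\lesssim n^de^{-\beta\sqrt h}\to0 .$$
Outside this set,
$$yD+(\tau-y)(K-K_*)\le o(h).\tag{20}$$
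This gives $D=O(h/n)\to0$. By compactness, $K_-(z)-o(1)\le K\le K_+(z)+o(1)$.

Since $D\ge0$ and $|\tau-y|\ge h$, inequality (20) also gives $K\le K_-(z)+o(1)$ if $\tau>y$, and $K\ge K_+(z)-o(1)$ if $\tau<y$. Therefore $K\to K_*$ and $D\to0$ in probability. Both functions are bounded, so the two assertions follow. ∎
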